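# When KernelSHAP is PolySHAP: An Exact Criterion and the Necessity of Paired Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

KernelSHAP estimates Shapley values from a linear fit to a sample of game evaluations, and PolySHAP replaces this fit by a polynomial. Fumagalli, Witter and Musco proved that KernelSHAP and second-order PolySHAP agree when coalitions are sampled in complementary pairs. Later work extended this from every odd order to the next. Both results give sufficient conditions only.

In this work, we determine, for every $k$, all weighted samples on which KernelSHAP agrees with $k$-PolySHAP. For $k=2$, the answer is a moment condition strictly weaker than pairing.

We then prove that pairing is nevertheless forced near the optimal budget. Any estimator that is exact on second-order games with $d$ players and uses $m$ evaluations must evaluate at least $3d-m$ complementary pairs. In contrast, $3.2d$ evaluations suffice with at most five pairs. A similar trade-off holds at every even order. It strengthens the known lower bound on the cost of exact Shapley values and shows that every asymptotically optimal sample is almost entirely paired.

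## 1 Introduction

A common way to explain a prediction is to treat the $d$ input features as players in a cooperative game $\nu:2^D\to\mathbb R$, where $D=\{1,\dots,d\}$, and to report the Shapley values (Shapley, 1953)

$$\phi_i[\nu]=\frac1d\sum_{S\subseteq D\setminus\{i\}}\frac{\nu(S\cup\{i\})-\nu(S)}{\binom{d-1}{|S|}}.$$

The formula reads all $2^d$ coalitions, so in practice it is estimated from a sample. KernelSHAP (Lundberg & Lee, 2017) fits a linear function to the sample. Its extension $k$-PolySHAP (Fumagalli et al., 2026a) fits a polynomial of degree $k$. Each reports the Shapley values of its fit.

Implementations typically use *paired sampling*, which evaluates $D\setminus S$ along with each sampled $S$. Fumagalli et al. (2026a) showed that paired KernelSHAP has the same output as paired 2-PolySHAP, provided the latter regression has full rank. They conjectured the same for orders $k$ and $k+1$ whenever $k$ is odd, which Fumagalli et al. (2026b) confirmed. Uribarri & Matakos (2026) then determined, to leading order, how many evaluations are needed for exactness on games of a given order. At even orders, the samples they construct are again paired.

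These results leave open whether pairing is one device among many or the only one. We answer this in two parts. First, we identify exactly which samples make KernelSHAP agree with PolySHAP. Second, we show that doing without pairs costs a constant factor in evaluations, whatever the estimator.

**Contributions.**

- We give necessary and sufficient conditions for KernelSHAP to be $k$-PolySHAP, for every $k$ and every budget. We also weaken the pairing hypothesis at all higher odd orders (Theorem 4.2). Both earlier equivalence theorems are special cases.
- We prove a trade-off between the budget and the number of complementary pairs, at every even order and for all estimators, including adaptive ones (Theorem 5.2).
- We construct samples with few pairs. They show that the slope of the trade-off at order two is optimal within a factor $6/5$ (Proposition 6.1).

## 2 Related Work

**Paired Sampling.** Covert & Lee (2021) studied pairing as a variance reduction technique for KernelSHAP. Exactness on second-order games was shown by Herren et al. (2022) for a particular paired sample, and by Mayer & Wüthrich (2025) in general. Fumagalli et al. (2026b) explained the effect by splitting the regression into odd and even parts. We reuse that idea in Theorem 4.2(iii).

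**Cost of Exact Shapley Values.** Let $M_q=\sum_{j=0}^q\binom{d-1}{j}$. Uribarri & Matakos (2026, Theorems 1 and 3) proved that exactness on games of order $2q$ requires $2M_q$ evaluations. They also showed that the $(2+O(1/d))M_q$ coalitions with at most $q$ players present or at most $q$ absent suffice; see also Hu & Wang (2023). Our bound adds a term for every missing pair.

**Foldover Designs.** In experimental design, paired samples are called foldovers, and exactness at order two corresponds to resolution IV. Webb (1968) and Margolin (1969) showed that such designs need $2d$ runs, and Webb conjectured that all minimal ones are foldovers. Structural results are known under orthogonality. Two-level orthogonal arrays of strength three with fewer than $3d$ runs are foldovers (Butler, 2007), and for regular fractions the threshold is $16d/5$ (Davydov & Tombak, 1990; Chen & Cheng, 2006). Samples used for Shapley values are rarely orthogonal, and our trade-off assumes no such structure. It includes Webb's conjecture, of which we know no earlier proof, as its boundary case.

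**Products of Subspaces.** Our main tools come from additive combinatorics. They are the linear Kneser theorem of Mirandola & Zémor (2015) and Petridis's (2012) proof of Plünnecke's inequality, which Lecouvey (2014) carried over to subspaces.

## 3 Preliminaries on Games and Weighted Samples

**Notation.** Let $d\ge3$. We identify a coalition $S$ with the vector $x\in Q=\{\pm1\}^d$ that has $x_i=1$ exactly for $i\in S$. Its complement is $-x$, and $D$ and $\emptyset$ become $\mathbf 1$ and $-\mathbf 1$. A game is *even* if $f(-x)=f(x)$ and *odd* if $f(-x)=-f(x)$. With $\chi_T(x)=\prod_{i\in T}x_i$, define

$$V_k=\operatorname{span}\{\chi_T:|T|\le k\},\qquad H_k=\operatorname{span}\{\chi_T:|T|\le k,\ |T|\equiv k \bmod 2\}.$$

Thus $V_k=H_k\oplus H_{k-1}$ consists of the games of order at most $k$, and $\dim H_q=M_q$. Since $x_i^2=1$, the space $H_k$ is spanned by the products of exactly $k$ coordinates, with repetition allowed.

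We write $V_k^0$ for the games in $V_k$ that vanish at $\pm\mathbf 1$. In particular, $V_1^0$ is spanned by the differences $x_i-x_j$. For a weight function $w$ on $Q$, we write $w[f]=\sum_x w(x)f(x)$.

**Shapley Weights.** Let $\mu(S)=1/\binom{d-2}{|S|-1}$ for $0<|S|<d$, and $\mu(S)=0$ otherwise. Collecting terms in the definition of $\phi$ gives

$$\phi_i[f]-\phi_j[f]=\frac{\mu[(x_i-x_j)f]}{2(d-1)},\qquad \sum_i\phi_i[f]=f(\mathbf 1)-f(-\mathbf 1).\tag{1}$$

Hence even games have zero Shapley values. Also, $\phi[\langle a,x\rangle]=2a$.

**KernelSHAP and PolySHAP.** A *weighted sample* is a function $w:Q\to[0,\infty)$ with $w(\pm\mathbf 1)=0$. The evaluated coalitions are $\Omega=\operatorname{supp}w\cup\{\pm\mathbf 1\}$, and the budget is $m=|\Omega|$. The sample is *paired* if $w(x)=w(-x)$ for all $x$. The $k$-PolySHAP estimator returns $\phi[g]$ for a fit

$$g\in\operatorname*{arg\,min}_{g\in V_k:\ g(\pm\mathbf 1)=\nu(\pm\mathbf 1)}w[(\nu-g)^2].$$

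KernelSHAP is the case $k=1$. For weighted samples we always assume that $\Omega$ spans $\mathbb R^d$, which is equivalent to uniqueness of the KernelSHAP fit. We make no rank assumption for $k\ge2$. We say that **KernelSHAP is $k$-PolySHAP** on $w$ if the outputs agree for every game and every choice of fit.

## 4 Balanced KernelSHAP is 2-PolySHAP

We first isolate the property of paired samples that makes the estimators agree.

**Definition 4.1.** For odd $t$, a weighted sample is **$t$-balanced** if $w[\chi_T]$ has the same value for all $T$ of odd size at most $t$. Equivalently, $w[f]=0$ for every odd $f\in V_t^0$.

**Theorem 4.2 (Exact Criterion).** *Let $w$ be a weighted sample.*

*(i) KernelSHAP is 2-PolySHAP on $w$ if and only if $w$ is 3-balanced.*

*(ii) For $k\ge3$, KernelSHAP is $k$-PolySHAP on $w$ if and only if there is $c>0$ with $w[f]=c\,\mu[f]$ for all $f\in V_{k+1}^0$.*

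*(iii) If $k$ is odd and $w$ is $(2k+1)$-balanced, then $k$-PolySHAP and $(k+1)$-PolySHAP have the same set of possible outputs on every game.*

The proof is in Appendix A.2.

**Relation to Prior Work.** A paired sample has $w[f]=0$ for every odd $f$, so it is balanced to all orders. Parts (i) and (iii) therefore contain the equivalence theorems of Fumagalli et al. (2026a; 2026b). The new hypothesis is strictly weaker. For $d\ge t+2$, unit weights on the coalitions $x\ne\mathbf 1$ with $x_1\cdots x_{t+2}=1$ are $t$-balanced, yet no two of these coalitions are complementary.

**Why Order Two is Special.** Part (i) leaves the even moments of $w$ free, which is why arbitrary random pairs work. By part (ii), this freedom ends at order three. From there on, the sample must reproduce the moments of the Shapley weights themselves.

## 5 Paired Sampling is Necessary

Theorem 4.2 admits many unpaired samples. We now show that samples with few pairs cannot be as small as paired ones. The argument depends only on which coalitions are evaluated.

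**Definition 5.1.** A set $\Omega\subseteq Q$ **determines order $k$** if every $f\in V_k$ that vanishes on $\Omega$ has $\phi[f]=0$. It **separates order $q$** if, for $f\in H_q$ and $g\in H_{q+1}$, the equality $f+g=0$ on $\Omega$ implies $f=0$ on $Q$.

If KernelSHAP is $k$-PolySHAP, then its sample determines order $k$. For odd $q$, separation means that the sample identifies the odd part of every game of order $q+1$. This is what pairing achieves for $q$-PolySHAP.

**Theorem 5.2 (Paired Sampling is Necessary).** *Let $q\ge1$. Every set that determines order $2q$ separates order $q$. If a set of $m$ coalitions separates order $q$ and contains exactly $P$ complementary pairs, then*

$$m\ \ge\ 2M_q+c_q\max\{M_q-P,\,0\},$$

*where $c_1=1$ and $c_q=2^{1/(q+1)}-1$ for $q\ge2$. In particular, every set that determines order two satisfies*

$$m+P\ \ge\ 3d.$$

Appendix A.3 treats general $q$, and Appendix A.4 obtains $c_1=1$. The idea is that the restrictions of $H_q$ and $H_{q+1}$ must fit into $\mathbb R^m$ without overlap. If $m$ is close to $2M_q$, multiplying by linear functions can hardly enlarge the restriction of $H_q$. We show that unpaired coalitions force it to grow.

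**Corollary 5.3.**

*(i) Consider an adaptive estimator, deterministic or randomized with zero error, that is exact on $V_{2q}$ and uses at most $(2+\varepsilon)M_q$ evaluations. On every game in $V_{2q}$, it almost surely evaluates at least $(1-\varepsilon/c_q)M_q$ complementary pairs.*

*(ii) The smallest sets that separate order $q$ are exactly the unions of $M_q$ complementary pairs on which no nonzero element of $H_q$ vanishes.*

*(iii) If $m\le2d+5$, then KernelSHAP is 2-PolySHAP on $w$ if and only if $w$ is paired. For every $d\ge6$, this fails at $m=2d+6$.*

The proof is in Appendix A.5.

**Optimal Samples.** For fixed $q$ and $d\to\infty$, the optimal budget for exactness at order $2q$ is $(2+o(1))M_q$. By part (i), an estimator that attains it spends all but an $o(1)$ fraction of its evaluations on complementary pairs. Part (ii) with $q=1$ is Webb's conjecture. Part (iii) gives the exact range of budgets in which the literal converse of the theorem of Fumagalli et al. (2026a) holds.

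## 6 Constructions

The following samples limit how much Theorem 5.2 can be improved.

**Proposition 6.1.**

*(i) For every integer $t$ with $0\le5t<d$, there is a weighted sample on which KernelSHAP is 2-PolySHAP, with $P=d-5t$ pairs and budget*

$$m=2d+\tfrac65(d-P).$$

*(ii) For fixed $q$ and $d\ge2q+3$, there is a set of $4M_q+O(d^{q-1})$ coalitions that determines order $2q$ and contains only $O(d^{q-1})$ pairs.*

The proof is in Appendix A.6. Part (i) adapts the Kronecker product constructions of Chen & Cheng (2006) and Cheng et al. (2008). Part (ii) modifies the samples of Uribarri & Matakos (2026).

The table lists the resulting optimal budgets for fixed $q$, up to factors $1+o(1)$.

| Exact on | Any sample (known) | Samples with $o(M_q)$ pairs (this work) |
|---|---|---|
| order $2$ | $2d$ | between $3d$ and $3.2d$ |
| order $2q$ | $2M_q$ | between $(2+c_q)M_q$ and $4M_q$ |

## 7 Conclusion & Future Work

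We characterized the samples on which KernelSHAP is $k$-PolySHAP (Theorem 4.2). We also showed that, at every even order, an exact estimator must use pairs to approach the optimal budget (Theorem 5.2).

The optimal constants remain open. At order two, the best slope lies between $1$ and $6/5$. Our results concern exact identities, so it also remains to compare the errors of balanced and paired samples on games of higher order.

## A Proofs

### A.1 Product Lemmas

For spaces $X,Y$ of real functions on a finite set $\Omega$, let $XY$ be the span of their pointwise products. A space has *full support* if there is no point at which all its elements vanish. It is *decomposable* if it is the direct sum of its restrictions to the two blocks of some nontrivial partition of $\Omega$, where restrictions are extended by zero. By repeated splitting, every full-support space is a direct sum of indecomposable *components* on the blocks of a partition.

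**Lemma A.1 (Kneser's Theorem; Mirandola & Zémor, 2015, Theorem 3.3 and Lemma 2.7).** *If $X,Y\subseteq\mathbb R^\Omega$ have full support and $XY$ is indecomposable, then $\dim XY\ge\dim X+\dim Y-1$.*

The next lemma is a linear form of Plünnecke's inequality. We include Petridis's argument for completeness.

**Lemma A.2.** *Let $L\subseteq\mathbb R^\Omega$ be spanned by nowhere-zero functions, and let $X_0\subseteq\mathbb R^\Omega$ be a nonzero subspace. There is a nonzero subspace $X\subseteq X_0$ such that, for all $j\ge0$,*

$$\dim L^jX\le\left(\frac{\dim LX_0}{\dim X_0}\right)^j\dim X.$$

*Proof.* Choose a nonzero $X\subseteq X_0$ minimizing $K=\dim LX/\dim X$. Given nowhere-zero functions $u_1,\dots,u_s$, put $Y_0=0$ and

$$Y_i=u_1X+\dots+u_iX,\qquad Z_i=\{f\in X:u_if\in Y_{i-1}\}.$$

Then $\dim Y_i-\dim Y_{i-1}=\dim X-\dim Z_i$. Both summands in $LY_i=LY_{i-1}+u_iLX$ contain $u_iLZ_i$. By the minimality of $K$,

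$$\dim LY_i-\dim LY_{i-1}\le\dim LX-\dim LZ_i\le K(\dim X-\dim Z_i).$$

Summing gives $\dim LY_s\le K\dim Y_s$. Each $L^jX$ has the form $Y_s$, so the claim follows by induction on $j$. ∎

**Lemma A.3.** *(a) If $k\ge1$, $f\in H_k$ and $f(\mathbf 1)=0$, then $f\in V_1^0H_{k-1}$. (b) For $k\ge2$, we have $V_{k+1}^0=V_1^0V_k^0$.*

*Proof.* (a) Write $f$ as a homogeneous polynomial of degree $k$, substitute $x_j=x_1+(x_j-x_1)$, and expand. The only term without a difference as a factor is $f(\mathbf 1)x_1^k=0$.

(b) The inclusion $\supseteq$ is clear. The even and odd parts of $f\in V_{k+1}^0$ both vanish at $\mathbf 1$. By (a), $f$ is a sum of terms $(x_i-x_j)h$ with $h\in V_k$. Write $h=h_0+\alpha+\beta x_i$ with $h_0\in V_k^0$, and use

$$x_i-x_j=\tfrac12(x_i-x_j)(1-x_ix_j),\qquad (x_i-x_j)x_i=\tfrac12(x_i-x_j)^2.\qquad∎$$

### A.2 Balanced KernelSHAP is 2-PolySHAP

*Proof of Theorem 4.2.* Let $\hat\phi[\nu]$ be the KernelSHAP output, which is linear in $\nu$. We begin with the projection argument of Fumagalli et al. (2026a). If $g$ is any $k$-PolySHAP fit of $\nu$, then $\nu-g$ vanishes at $\pm\mathbf 1$ and is $w$-orthogonal to $V_k^0\supseteq V_1^0$. Hence $\hat\phi[\nu]=\hat\phi[g]$. Every $g\in V_k$ is a fit of itself, so KernelSHAP is $k$-PolySHAP if and only if $\hat\phi=\phi$ on $V_k$.

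KernelSHAP is exact on $V_1$, and $V_k=V_1+V_k^0$. For $f\in V_k^0$, let $\ell_f=\frac12\langle\phi[f],x\rangle$ be the element of $V_1^0$ with the same Shapley values as $f$. By the normal equations, exactness on $V_k$ is equivalent to

$$w[(f-\ell_f)\ell]=0\qquad\text{for all }f\in V_k^0,\ \ell\in V_1^0.\tag{2}$$

By (1), condition (2) always holds with $\mu$ in place of $w$.

**Part (i).** The space $V_2^0$ is spanned by $V_1^0$ and the even games $1-x_ix_j$. So (2) reads

$$w[(1-x_ix_j)(x_a-x_b)]=0\qquad\text{for all }i,j,a,b.$$

The game in brackets is odd and lies in $V_3^0$, so 3-balance is sufficient.

Conversely, taking $(a,b)=(i,j)$ gives $2w[x_i-x_j]=0$, so all $w[x_i]$ have a common value $\gamma$. For distinct $i,j,a$, taking $b=i$ gives $w[x_a-x_i+x_j-x_ix_jx_a]=0$. Hence $w[x_ix_jx_a]=\gamma$.

**Part (ii).** Since $(f-\ell_f)\ell\in V_{k+1}^0$, the stated condition implies (2).

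Conversely, assume (2). Both $w$ and $\mu$ define inner products on $V_1^0$. So there is a linear map $A:V_1^0\to V_1^0$ with $w[\ell'\ell]=\mu[\ell'\cdot A\ell]$ for all $\ell,\ell'\in V_1^0$. For $f\in V_k^0$,

$$w[f\ell]=w[\ell_f\ell]=\mu[\ell_f\cdot A\ell]=\mu[f\cdot A\ell].\tag{3}$$

Fix $\ell,\ell'$ and put $h=\ell'\cdot A\ell-\ell\cdot A\ell'\in V_2^0$. Since $k\ge3$, equation (3) applies to $f=h\ell'$ and to $f=h\ell$. It gives

$$\mu[h\ell'\cdot A\ell]=w[h\ell\ell']=\mu[h\ell\cdot A\ell'].$$

Thus $\mu[h^2]=0$, and so $h=0$.

Identify $\ell,\ell'$ with their coefficient vectors $a,a'$. The value of $\ell$ at the coalition $\{i\}$ is $2a_i$, so $h=0$ gives $a'_i(Aa)_i=a_i(Aa')_i$. Choosing $a'$ with $a'_i=1$ shows that $(Aa)_i=\gamma_ia_i$ for a constant $\gamma_i$. The entries of $A(e_i-e_j)$ sum to zero, so $\gamma_i=\gamma_j$.

Hence $A$ is multiplication by a scalar $c$, which is positive because $w[\ell^2]=c\,\mu[\ell^2]$. By (3) and Lemma A.3(b), $w=c\mu$ on $V_{k+1}^0$.

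**Part (iii).** After subtracting an element of $V_1$, we may assume $\nu(\pm\mathbf 1)=0$. The fits then range over $V_k^0$ and $V_{k+1}^0$, which contain the same odd games because $k$ is odd. Write a candidate fit as $o+e$ with $o$ odd and $e$ even. The product $oe$ is an odd element of $V_{2k+1}^0$, so $w[oe]=0$ and

$$w[(\nu-o-e)^2]=w[(\nu-o)^2]+w[(\nu-e)^2]-w[\nu^2].$$

The optimal choices of $o$ are therefore the same in both problems, and $\phi[o+e]=\phi[o]$. ∎

### A.3 Paired Sampling is Necessary at Every Even Order

Here we prove Theorem 5.2 with the constant $2^{1/(q+1)}-1$ for all $q\ge1$.

**Determination implies separation.** Let $\Omega$ determine order $2q$, and suppose that $f+g=0$ on $\Omega$ with $f\in H_q$ and $g\in H_{q+1}$. For $h\in H_{q-1}$, the game $(f+g)h\in V_{2q}$ vanishes on $\Omega$, and $gh$ is even. Hence

$$\phi[fh]=0\qquad\text{for all }h\in H_{q-1}.$$

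Apply the second identity in (1) to the odd game $fx_1^{q-1}$. This gives $f(\mathbf 1)=0$, and thus also $f(-\mathbf 1)=0$. By Lemma A.3(a), $f=\sum_j\ell_jh_j$ with $\ell_j\in V_1^0$ and $h_j\in H_{q-1}$. The first identity in (1) now gives

$$\mu[f^2]=\sum_j\mu[\ell_j\cdot fh_j]=0.$$

Since $\mu$ is positive away from $\pm\mathbf 1$, we conclude that $f=0$.

**Reduction to a growth bound.** Let $\Omega$ separate order $q$, and let $L\subseteq\mathbb R^\Omega$ be the restriction of $H_1$. Then $L^j$ is the restriction of $H_j$, and separation says that

$$\dim L^q=M_q,\qquad L^q\cap L^{q+1}=0.\tag{4}$$

Let $X_0\subseteq L^q$ consist of the functions that vanish on all complementary pairs in $\Omega$. Each pair imposes one linear condition, so $\dim X_0\ge M_q-P$.

The space $L^{q+1}$ contains $x_1L^q$ and $LX_0$. Their intersection lies in $x_1X_0$, because $LX_0$ vanishes on the pairs. Therefore

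$$m\ge M_q+\dim L^{q+1}\ge2M_q+\dim LX_0-\dim X_0.$$

It suffices to show $\dim LX_0\ge2^{1/(q+1)}\dim X_0$. By Lemma A.2, this follows once we prove

$$\dim L^{q+1}X\ge2\dim X\qquad\text{for every subspace }X\subseteq X_0.\tag{5}$$

**Proof of (5).** Let $\Omega_\pm=\{x\in\Omega:x_1=\pm1\}$. If $f\in X$ vanishes on one of these sets, then $f=\pm x_1f\in L^q\cap L^{q+1}$, so $f=0$ by (4). We can therefore choose $B_+\subseteq\Omega_+$ and $B_-\subseteq\Omega_-$, each of size $\dim X$, such that both restriction maps $X\to\mathbb R^{B_\pm}$ are isomorphisms.

For $z\in B_\pm$, let $f_z\in X$ equal one at $z$ and zero on the rest of $B_\pm$. Since $X\subseteq X_0$, no such $z$ belongs to a complementary pair in $\Omega$.

Fix $z\in B_+$. The functions $f_y$ with $y\in B_-$ span $X$, so one of them has $f_y(z)\ne0$. As $y\ne\pm z$, some $\ell\in L$ has $\ell(y)=0$ and $\ell(z)\ne0$. The function

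$$\ell f_yf_z\in L\cdot L^q\cdot X$$

is nonzero at $z$ and zero at every other point of $B_+\cup B_-$. The same construction works for $z\in B_-$. Hence $L^{q+1}X$ restricts onto $\mathbb R^{B_+\cup B_-}$, which proves (5). ∎

### A.4 The Bound $m+P\ge3d$

For $C\subseteq Q$, let $P(C)$ be its number of complementary pairs, and define

$$\Lambda(C)=\Big\{\lambda\in\mathbb R^C:\sum_{x\in C}\lambda(x)xx^\top=0\Big\},\qquad \rho(\lambda)=\sum_x\lambda(x)x.$$

Put $R(C)=\rho(\Lambda(C))$, $r(C)=\dim R(C)$ and $n(C)=\dim\operatorname{span}C$. Clearly $r(C)\le n(C)$. For $C\subseteq\Omega$, extension by zero gives $\Lambda(C)\subseteq\Lambda(\Omega)$.

If $L$ is the restriction of $H_1$ to $\Omega$, then $\dim L=n(\Omega)$ and $\Lambda(\Omega)=(L^2)^\perp$. A vector $a$ is thus orthogonal to $R(\Omega)$ exactly when $\langle a,x\rangle$ restricts to an element of $L^2$. If $\Omega$ separates order one, this forces $a=0$, so $r(\Omega)=n(\Omega)=d$. The next lemma therefore completes the proof of Theorem 5.2.

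**Lemma A.4.** *Every $\Omega\subseteq Q$ satisfies $|\Omega|+P(\Omega)\ge2r(\Omega)+n(\Omega)$.*

*Proof.* Suppose that $\Omega$ is a counterexample of minimum size. Write $r=r(\Omega)$ and $n=n(\Omega)$.

**Step 1: Kneser's inequality is tight.** If $L^2$ decomposed along a partition $\Omega=C\sqcup C'$, then $\Lambda(\Omega)=\Lambda(C)\oplus\Lambda(C')$, and so $r\le r(C)+r(C')$. We also have $n\le n(C)+n(C')$ and $P(\Omega)\ge P(C)+P(C')$. The lemma for $C$ and $C'$ would then imply the lemma for $\Omega$.

Thus $L^2$ is indecomposable, and Lemma A.1 gives

$$|\Omega|=\dim\Lambda(\Omega)+\dim L^2\ge r+2n-1\ge2r+n-1.$$

Since $\Omega$ is a counterexample, it follows that

$$P(\Omega)=0,\qquad \dim\Lambda(\Omega)=r=n,\qquad |\Omega|=3n-1.\tag{6}$$

In particular, $\rho$ is injective on $\Lambda(\Omega)$, so $r(C)=\dim\Lambda(C)$ for every $C\subseteq\Omega$. Also $n\ge2$, since otherwise the two points of $\Omega$ would be complementary.

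**Step 2: A partition with small overlap.** We show that there is a partition $\Omega=C\sqcup C'$ with

$$|C|,|C'|\ge2,\qquad n(C)+n(C')\le n+1.\tag{7}$$

As $n\ge2$, some product $x_ix_j$ is nonconstant on $\Omega$. Let $\Omega_\pm=\{x\in\Omega:x_ix_j=\pm1\}$, and let $X_\pm$ consist of the functions in $L$ that vanish outside $\Omega_\pm$. Then $\dim X_\pm=n-n(\Omega_\mp)$. The space $X_\pm$ has full support on $\Omega_\pm$ because it contains $x_i\pm x_j$.

Decompose $X_+L$ and $X_-L$ into components. Their supports partition $\Omega$ into at least two blocks. For a block $C\subseteq\Omega_\pm$, put

$$a_C=\dim(X_\pm|_C),\qquad n_C=n(C),\qquad b_C=n-n(\Omega\setminus C),\qquad e_C=\dim(\Lambda(\Omega)|_C).$$

Here $a_C,n_C\ge1$. Moreover $b_C\le a_C$, since $b_C$ is the dimension of the space of functions in $L$ that vanish outside $C$. Summing over blocks gives

$$\sum_C(a_C+n_C)\ge\dim X_++\dim X_-+n(\Omega_+)+n(\Omega_-)=2n.\tag{8}$$

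The component on $C$ is $(X_\pm|_C)(L|_C)$. It has dimension at least $a_C+n_C-1$ by Lemma A.1. Extended by zero, it lies in $L^2$, so it is orthogonal to $\Lambda(\Omega)|_C$. Hence

$$|C|\ge e_C+a_C+n_C-1.\tag{9}$$

On the other hand, the lemma holds for $\Omega\setminus C$, and $r(\Omega\setminus C)=\dim\Lambda(\Omega\setminus C)=n-e_C$. This gives $3n-1-|C|\ge2(n-e_C)+n-b_C$, that is,

$$|C|\le2e_C+b_C-1.$$

Comparing with (9) yields $e_C\ge n_C+a_C-b_C$, and therefore

$$|C|\ge(a_C+n_C)+(n_C+a_C-b_C-1)\ge2.$$

Suppose that $b_C\le n_C-2$ for every block. Together with $b_C\le a_C$, this gives $b_C+1\le\frac12(a_C+n_C)$, and so $|C|\ge\frac32(a_C+n_C)$. By (8), we would have $|\Omega|\ge3n$, contradicting (6). Hence some block has $b_C\ge n_C-1$. This block and its complement satisfy (7).

**Step 3: Adding one coalition.** Since $L^2$ is indecomposable, there is $\lambda\in\Lambda(\Omega)$ outside $\Lambda(C)\oplus\Lambda(C')$. The symmetric matrix

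$$\sum_{x\in C}\lambda(x)xx^\top=-\sum_{x\in C'}\lambda(x)xx^\top$$

is nonzero, and its columns lie in $\operatorname{span}C\cap\operatorname{span}C'$. By (7), this intersection is a line $\mathbb Rv$, so the matrix equals $\gamma vv^\top$ with $\gamma\ne0$. Its diagonal entries are all equal. After rescaling, $v$ is therefore itself an element of $Q$.

The map $\lambda\mapsto\sum_{x\in C}\lambda(x)xx^\top$ on $\Lambda(\Omega)$ has image $\mathbb Rvv^\top$ and kernel $\Lambda(C)\oplus\Lambda(C')$. Thus

$$r(C)+r(C')=n-1,\qquad n(C)+n(C')=n+1.\tag{10}$$

We claim that, after possibly exchanging $C$ with $C'$ and $v$ with $-v$,

$$\pm v\notin C'\qquad\text{and}\qquad r(C'\cup\{v\})\ge r(C')+1.$$

For either sign of $v$, the function $\lambda'=\lambda|_{C'}+\gamma\delta_v$ lies in $\Lambda(C'\cup\{v\})$, where $\delta_v$ is the indicator of $v$. There are two cases.

- If $v$ or $-v$ lies in $\Omega$, arrange that $v\in C$. Then $\pm v\notin C'$, because $P(\Omega)=0$. Now $\lambda'\in\Lambda(\Omega)\setminus\Lambda(C')$, and the claim follows from the injectivity of $\rho$.
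- Otherwise, injectivity gives $R(C)\cap R(C')=0$, so we may arrange that $v\notin R(C')$. The two signs of $v$ give values of $\rho(\lambda')$ that differ by $2\gamma v$. At least one of them lies outside $R(C')$.

The set $C'\cup\{v\}$ has no pairs and has the same span as $C'$. It is smaller than $\Omega$ because $|C|\ge2$. Applying the lemma to this set and to $C$, and using (10), we obtain

$$|\Omega|+1\ge2\big(r(C)+r(C')+1\big)+n(C)+n(C')=3n+1.$$

This contradicts (6). ∎

### A.5 Consequences for Estimators

*Proof of Corollary 5.3.*

**Part (i).** We use the standard indistinguishability argument, as in Uribarri & Matakos (2026). Fix $\nu\in V_{2q}$ and a set $\Omega$ that does not determine order $2q$. Choose $f\in V_{2q}$ vanishing on $\Omega$ with $\phi[f]\ne0$.

Any run that evaluates exactly $\Omega$ on $\nu$ behaves identically on $\nu+f$, so it errs on one of the two games. Such runs have probability zero. There are finitely many sets $\Omega$, so the evaluated set almost surely determines order $2q$. Theorem 5.2 gives the claim.

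**Part (ii).** By Theorem 5.2, a separating set has $m\ge2M_q$, and equality forces $P=M_q$. No nonzero element of $H_q$ vanishes on it, by (4).

Conversely, let $f\in H_q$ and $g\in H_{q+1}$. These have opposite parity, so if $f+g$ vanishes on a pair, then so does $f$. Hence every union of pairs as in the statement separates order $q$. Such unions exist because $\dim H_q=M_q$.

**Part (iii).** Paired samples are 3-balanced. By Theorem 4.2(i), it remains to show that a 3-balanced sample $w$ that is not paired has $m\ge2d+6$.

By adding a suitable nonnegative weight at $\mathbf 1$ or $-\mathbf 1$, we obtain $\tilde w\ge0$ with $\tilde w[f]=0$ for all $f\in H_3$. Put

$$\beta(x)=\max\{\tilde w(x)-\tilde w(-x),0\},\qquad B=\operatorname{supp}\beta\subseteq\Omega.$$

The set $B$ is nonempty and has no pairs. Since $\tilde w-\beta$ is even, $\beta[f]=0$ for all $f\in H_3$.

For every $a\in\mathbb R^d$, the function $\beta(x)\langle a,x\rangle$ lies in $\Lambda(B)$. Its image under $\rho$ is $\sum_x\beta(x)xx^\top a$, and these images fill $\operatorname{span}B$. Thus $r(B)=n(B)$, and Lemma A.4 gives $|B|\ge3n(B)$.

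We also have $|B|\ge16$. Otherwise, repeatedly choose a product $x_1x_i$ that is nonconstant on the remaining points, and keep the points where it takes its less frequent value $\epsilon_i$. Such a product exists while two points remain, since $B$ has no pairs. After at most three steps, a single point is left. The product of the corresponding factors $x_1+\epsilon_ix_i$, padded to degree three with copies of $x_1$, is an $f\in H_3$ that is nonzero at exactly one point of $B$. This contradicts $\beta[f]=0$.

The points of $\Omega$ outside $B\cup(-B)$ come in pairs. As $\Omega$ spans $\mathbb R^d$, there are at least $d-n(B)$ such pairs. Hence

$$m\ge2d+|B|-2n(B)\ge2d+\max\{n(B),\,16-2n(B)\}\ge2d+6.$$

For $d\ge6$, Proposition 6.1(i) with $t=1$ attains this value. ∎

### A.6 Samples with Few Pairs

*Proof of Proposition 6.1.*

**Part (i).** Let $F=\{y\in\{\pm1\}^5:y_1\cdots y_5=1\}$. This set has 16 points, contains no pair, and spans $\mathbb R^5$. Every product of one or three coordinates sums to zero over $F$.

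Choose linearly independent $u_1,\dots,u_t\in\{\pm1\}^t$. For $y\in F$ and $s\le t$, form the point whose first $5t$ coordinates are $y\otimes u_s$ and whose remaining coordinates all equal the negative of its first coordinate. These $16t$ points are distinct, contain no pair, and span a space of dimension $5t$. That space does not contain $\mathbf 1$.

Choose $d-5t$ further points of $Q$, including $\mathbf 1$, that complete the span to $\mathbb R^d$. Add them together with their complements. The resulting set has $P=d-5t$ and $m=2d+6t$.

Give weight one to all its points other than $\pm\mathbf 1$. For fixed $s$, each coordinate equals a coordinate of $y$ up to a fixed sign. Hence all moments of orders one and three vanish on each block of 16 points, as they do on each pair. The sample is 3-balanced, and Theorem 4.2(i) applies.

**Part (ii).** Write $x=(y_1,y_2,z)$ with $z\in\{\pm1\}^{d-2}$. Let $\Omega$ consist of the points that satisfy one of the following conditions:

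- $z$ is within Hamming distance $q-1$ of $\mathbf 1$ or $-\mathbf 1$;
- $z$ has distance $q$ from $\mathbf 1$, and $y_1y_2=1$;
- $z$ has distance $q$ from $-\mathbf 1$, and $y_1y_2=-1$.

The first group has $O(d^{q-1})$ points, and the other two together have $4\binom{d-2}{q}=4M_q+O(d^{q-1})$. Complementation preserves $y_1y_2$, and $d-2>2q$, so all pairs lie in the first group.

Let $f\in V_{2q}$ vanish on $\Omega$, and write its multilinear extension as

$$f=f_0(z)+y_1f_1(z)+y_2f_2(z)+y_1y_2f_3(z).$$

The degrees of $f_0,\dots,f_3$ are at most $2q$, $2q-1$, $2q-1$ and $2q-2$. In our coordinates, Owen's (1972) formula is $\phi_i[f]=\int_{-1}^1\partial_if(\tau\mathbf 1)\,d\tau$.

If a multilinear polynomial vanishes on the Hamming ball of radius $s$ around a vertex, then its derivatives of order at most $s$ vanish at that vertex. So all derivatives of $f_0,\dots,f_3$ of order at most $q-1$ vanish at $\pm\mathbf 1$. In addition, the derivatives of order $q$ vanish for $f_0+f_3$ at $\mathbf 1$, and for $f_0-f_3$ at $-\mathbf 1$.

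For the player $y_1$, the integrand is $f_1(\tau\mathbf 1)+\tau f_3(\tau\mathbf 1)$. It has degree at most $2q-1$ and is divisible by $(1-\tau^2)^q$, so it is zero. The same holds for $y_2$.

For a player $i$ in $z$, put $g_a(\tau)=\partial_if_a(\tau\mathbf 1)$. Each $g_a$ is divisible by $(1-\tau^2)^{q-1}$. The degree bounds show that $g_3=0$ and that $g_1,g_2$ are constant multiples of $(1-\tau^2)^{q-1}$. Since $g_3=0$, the conditions of order $q$ make $g_0$ divisible by $(1-\tau^2)^q$, so $g_0=0$ as well. Therefore

$$\phi_i[f]=\int_{-1}^1\tau\big(g_1(\tau)+g_2(\tau)\big)\,d\tau=0,$$

because the integrand is odd. Thus $\Omega$ determines order $2q$. ∎
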